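# Age-Dependent Differential Privacy Without a Composition Loss: Optimal Counts and Real-Time Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Age-dependent differential privacy (DP), introduced by Zhang, Wei, Berry, and Huang, protects each user's present state from an observer of all outputs published so far. Its known composition bound blows up as the data mix more slowly, which suggests that frequent updates must be noisy or stale. We show that, for independent users who follow a common Markov chain, the mixing time is no obstacle. With two states, a fresh count can be published at every time with exactly the privacy and accuracy of one optimal query. With $k$ states, whole trajectories can be published in real time, under fixed pseudonyms and with pure $\epsilon$-privacy. In a large population, it suffices to replace $O(k/(\epsilon^2\pi_*))$ users by decoys in expectation, where $\pi_*$ is the smallest stationary probability, and to withhold entries with exponentially small probability. This number does not depend on the horizon, the population size, or the dynamics. It is order-optimal among oblivious mechanisms, and optimal up to a factor $O(k)$ among all mechanisms, for every ergodic chain. We also determine the exact worst-case cost of publishing a count when two-state users follow several different chains.

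## I. Introduction

### A. Background

A platform that monitors traffic or electricity use publishes statistics continually, while its users may care mainly about hiding their present state. Zhang, Wei, Berry, and Huang [1] formalized this goal as *age-dependent DP*. They bounded the risk of a sequence of independently randomized DP queries, and optimized that bound over the noise, the publishing times, and the age of the inputs.

In their analysis, each query spends a privacy budget that only the mixing of the data can restore. If the data need $\tau$ steps to mix, a query made at every step can have a budget of only about $1/\tau$. The analysis has no converse, so it does not settle the following question.

**Question 1.** *What is the optimal tradeoff between privacy and utility over all multi-query mechanisms, and must it worsen as mixing slows?*

Many applications need records rather than counts. A record that keeps its pseudonym is observed indefinitely, and a composition bound seems to rule this out.

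**Question 2.** *Can individual trajectories be published in real time with pure age-dependent DP, and how many of them must be falsified?*

Our approach to both questions is to control the adversary's posterior on the present database directly, without adding up the costs of the queries.

### B. Contributions

- *No composition loss.* For identical two-state users, the geometric mechanism can be published at every time with total risk equal to that of one query (Theorem 1). This gives the exact optimal tradeoff for both utility metrics studied in [1], and the optimum uses no aging.

- *Heterogeneity.* If the users follow $L$ different two-state chains, the worst-case optimal mean-square error is exactly the sum of $L$ single-query errors (Theorem 2). Some homogeneity is therefore necessary.

- *Real-time trajectories.* For every finite chain, a bounded number of decoys suffices to publish all the other trajectories forever with pure privacy (Theorem 3). All bounded linear statistics can thus be tracked at once, with error independent of the mixing time.

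- *Converse.* The number of decoys in Theorem 3 is order-optimal in $k$, $\epsilon$, and $\pi_*$ among oblivious mechanisms, and in $\epsilon$ and $\pi_*$ among all mechanisms (Theorem 4).

Section II discusses earlier work, and Section III gives the model. Sections IV and V treat counts and trajectories. Section VI gives the lower bounds, and Section VII concludes.

## II. Related Work

### A. Privacy of Time-Varying Data

**Composition under correlation.** Cao *et al.* [2] computed the leakage of repeated DP releases of Markov data. Luo *et al.* [3] studied correlated sequences, and [4], [5] studied composition in the Pufferfish framework. Continual counting [6], including its variant with expiring privacy [7], protects worst-case streams. *These works do not determine the optimal tradeoff for age-dependent DP.*

**Protecting the current state.** The closest precedent for Theorem 1 is due to Koufogiannis and Pappas [8]. Building on gradual release [9], they protect the current state of a linear system given all past outputs, with optimal accuracy in the scalar case. *Their mechanism injects noise into the system's input, whereas our platform cannot influence the users.*

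**Single queries.** Ghosh *et al.* [10] proved the universal optimality of the geometric mechanism, and Schmutte and Yoder [11] extended it. Gupte and Sundararajan [12] characterized its post-processings. We use these results.

### B. Decoys and Shuffling

Dummy locations are an old heuristic [13]. Shuffling with random records gives DP for one release [14], [15], and suitable noise messages give pure DP for sums [16]. Benvenuti and Hale [17] privatize Markov trajectories by perturbing them. *We know of no earlier pure privacy guarantee for publishing all but boundedly many trajectories unaltered over an infinite horizon.*

### C. Techniques

Constructing a process from an intertwining relation is due to Diaconis and Fill [18]. Related invariant sets of posteriors appear in Markovian persuasion [19]. Our proof of Theorem 3 uses the monomer–dimer model [20], its alternating-path coupling [21], a discrete analogue of the Li–Yau gradient estimate [22], and a statistic closely related to empirical likelihood [23].

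## III. Model and Preliminary

### A. Model

*Users:* There are $n\ge2$ users. Their data $(x_{i,t})_{t\ge0}$ are independent stationary Markov chains on a set $\mathcal S$ of $k\ge2$ states. The database at time $t$ is $X_t=(x_{i,t})_{i\le n}$.

Except in Theorem 2, the users share a transition matrix $P$ and a stationary law $\pi$, with $\pi_*=\min_u\pi(u)>0$. As in [1], the platform and the adversary both know the chain. Our upper bounds assume neither reversibility nor mixing.

*Mechanism:* At time $t$ the platform publishes $W_t$, computed from $X_0,\dots,X_t$ and from randomness independent of the data. This includes all publishing and aging policies of [1]. We also allow the platform to keep a state between queries.

**Definition 1 (Age-Dependent DP [1]).** A mechanism is *$\epsilon$-ADP* if, for every $t$, every event $E$, and all databases $x,x'$ that differ in one user,
$$\Pr[(W_0,\dots,W_t)\in E\mid X_t=x]\le e^{\epsilon}\Pr[(W_0,\dots,W_t)\in E\mid X_t=x'].$$

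In the terminology of [1], the peak privacy risk is at most $\epsilon$.

### B. The Single-Query Benchmark

Definition 1 says that the whole transcript is an $\epsilon$-DP function of $X_t$. Hence *no multi-query mechanism, with or without aging, estimates a function of $X_t$ better than the best single $\epsilon$-DP query.*

For $\mathcal S=\{0,1\}$, write $|x|=\sum_ix_i$ and $\alpha=e^{-\epsilon}$. The *geometric mechanism* adds two-sided geometric noise to $|x|$ and clips the result to $\{0,\dots,n\}$. Its matrix is
$$G(j,y)=\kappa_y\alpha^{|j-y|},$$
where $\kappa_0=\kappa_n=1/(1+\alpha)$ and $\kappa_y=(1-\alpha)/(1+\alpha)$ otherwise.

**Proposition 1 ([11, Theorems 2 and 3], extending [10]).** *Let the users' bits be i.i.d. and nondegenerate. Let $\ell(j,a)$ be the loss of action $a$ at count $j$, where $a$ ranges over a compact subset of $\mathbb R$, $\ell$ is continuous, and $-\ell$ is supermodular. Then $G$, followed by the Bayes action, minimizes the expected loss among all $\epsilon$-DP mechanisms.*

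This covers the squared error and the failure rate of a threshold test, which are the two metrics of [1]. We write $\mathrm{mse}_\epsilon(n,\pi)$ for the optimal squared error. It is at most $1/(\cosh\epsilon-1)\le2/\epsilon^2$, the variance of the noise.

### C. A Motivating Example

Suppose that each bit flips with probability $10^{-3}$ per step, and that a fresh count is needed at every step. The peak risk in [1] is finite only if each query has budget $\epsilon_C<-\ln0.998$. The Laplace noise then has variance about $5\times10^5$. Averaging or spacing the queries trades this noise for staleness. Theorem 1 achieves $\epsilon=1$ with mean-square error below $1.85$ at every step, for every flip probability and every $n$.

## IV. Publishing Counts: The Two-State Case

### A. Properties

**Theorem 1 (No Composition Loss).** *For every two-state chain and every $\epsilon>0$, there is an $\epsilon$-ADP mechanism such that, for all $t$ and $x$, the law of $W_t$ given $X_t=x$ is $G(|x|,\cdot)$. For every loss in Proposition 1, and at every time, it is optimal among all $\epsilon$-ADP mechanisms.*

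**Corollary 1 (Composition).** *Let $K$ be any $\epsilon_C$-DP mechanism with finitely many outputs that depends only on the count. An output with law $K(|X_t|,\cdot)$ can be published at every time with peak risk $\operatorname{arccosh}(e^{\epsilon_C})\le\epsilon_C+\ln2$.*

The bound in Corollary 1 does not involve the chain. It remains finite where the bound in [1] diverges.

### B. Proof of Theorem 1

Let $p=P(0,1)$, $q=P(1,0)$, and $\rho=1-p-q$. A stationary two-state chain is reversible. Given $X_t=x$, the previous states are therefore independent draws from the rows $P(x_i,\cdot)$. Let $Q(j,\cdot)$ be the law of their sum when $|x|=j$.

**Lemma 1 (Intertwining).** *There is a stochastic matrix $R$ with $QG=GR$.*

*Proof.* As in [12], define a matrix $D$ by
$$(Dh)(j)=(1+\alpha^2)h(j)-\alpha h(j-1)-\alpha h(j+1),\qquad 0<j<n,$$
with $(Dh)(0)=h(0)-\alpha h(1)$ and $(Dh)(n)=h(n)-\alpha h(n-1)$.

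Direct substitution gives $DG=\operatorname{diag}((1-\alpha^2)\kappa_y)$. Thus $G$ is invertible, and the rows of $R=G^{-1}QG$ sum to one. It remains to show that $DQh\ge0$ for each column $h$ of $G$.

Couple two databases that differ in one user so that all other users make the same transitions. The resulting counts differ by at most one, so $(Qh)(j)\ge\alpha(Qh)(j\pm1)$. This proves the two boundary inequalities.

For the interior, define a linear functional on homogeneous polynomials of degree $n$ by $\Lambda(z_0^{n-j}z_1^j)=h(j)$, and put
$$d(z)=(1-\alpha)^2z_0z_1-\alpha(z_0-z_1)^2 .$$
Since $Dh\ge0$, we have $\Lambda(d\cdot r)\ge0$ for every homogeneous polynomial $r$ of degree $n-2$ with nonnegative coefficients.

Let $w_0=(1-p)z_0+pz_1$ and $w_1=qz_0+(1-q)z_1$. Then $(Qh)(j)=\Lambda(w_0^{n-j}w_1^j)$, so
$$(DQh)(j)=\Lambda\big(d(w)\,w_0^{n-j-1}w_1^{j-1}\big).$$
Because $w_0-w_1=\rho(z_0-z_1)$,
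$$d(w)=\rho^2d(z)+(1-\alpha)^2\big(w_0w_1-\rho^2z_0z_1\big).$$
The last bracket has nonnegative coefficients, since
$$(1-p)(1-q)+pq\ge|(1-p)(1-q)-pq|=|\rho|\ge\rho^2 .$$
As $h\ge0$, both terms contribute nonnegatively to $(DQh)(j)$. ∎

We now use the construction of [18]. Draw $W_0$ from $G(|X_0|,\cdot)$. For $t\ge1$, if $|X_t|=j$ and $W_{t-1}=y'$, publish $y$ with probability
$$\frac{G(j,y)R(y,y')}{(QG)(j,y')}.\tag{1}$$
These probabilities sum to one by Lemma 1. We claim that
$$\Pr[W_0=y_0,\dots,W_t=y_t\mid X_t=x]=G(|x|,y_t)\prod_{s=1}^tR(y_s,y_{s-1}).\tag{2}$$

The claim holds at $t=0$. The outputs before time $t$ are independent of $X_t$ given $X_{t-1}$. By induction, their probability given $X_t=x$ is
$$(QG)(|x|,y_{t-1})\prod_{s=1}^{t-1}R(y_s,y_{s-1}).$$
Multiplying by (1) proves (2).

Only the first factor of (2) depends on $x$, so the mechanism is $\epsilon$-ADP. Summing out $y_0,\dots,y_{t-1}$ gives the law of $W_t$. Optimality follows from Section III-B. ∎

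For Corollary 1, choose $\epsilon$ with $\cosh\epsilon=e^{\epsilon_C}$. Then $1+\alpha^2=2\alpha e^{\epsilon_C}$ and $\alpha e^{\epsilon_C}\le1$, so $DK\ge0$. Hence $G^{-1}K$ is stochastic, and we apply it to each $W_t$.

### C. Heterogeneous Users

**Theorem 2 (Cost of Heterogeneity).** *Divide two-state users into $L$ classes. Class $l$ has $n_l\ge2$ users, who share a chain with stationary law $\pi_l$ of full support. Put $\Gamma=\sum_l\mathrm{mse}_\epsilon(n_l,\pi_l)$.*

*(a) For all transition matrices, some $\epsilon$-ADP mechanism estimates $|X_t|$ with mean-square error $\Gamma$ at every time.*

*(b) For every $\delta>0$, there are irreducible aperiodic transition matrices with these stationary laws for which every $\epsilon$-ADP mechanism has long-run average mean-square error at least $\Gamma-\delta$.*

The proof is in Appendix A. A single query of the total count has error at most $2/\epsilon^2$, whatever the value of $L$. Continual publication costs more because an adversary can separate the classes by their time scales.

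## V. Publishing Trajectories: The General Case

### A. Definitions and Guarantees

A *trajectory mechanism* publishes $W_t\in(\mathcal S\cup\{\bot\})^n$. Its coordinates are called *slots*, and $\bot$ marks a withheld entry. A *matching* is a set of user–slot pairs in which no user or slot is repeated.

**Definition 2 (Faithfulness).** The mechanism is *$(m,\beta)$-faithful* if there is one random matching $\sigma$, used for all times, such that:

- $\mathbb E[n-|\sigma|]\le m$;
- at each time $t$, with probability at least $1-\beta$, no entry is withheld and $W_{j,t}=x_{i,t}$ for all $(i,j)\in\sigma$.

It is *oblivious* if, in addition, $\sigma$ is independent of the data and $W_{j,t}\in\{y_{j,t},\bot\}$. Here $y_j$ is the trajectory of the user matched to slot $j$. If the slot is unmatched, $y_j$ is a *decoy*, that is, a fresh independent copy of the stationary chain.

**Theorem 3 (Real-Time Trajectories).** *For every chain and every $0<\epsilon\le1$, Algorithm 1 below is oblivious, $\epsilon$-ADP, and $(m,\beta)$-faithful, where*
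$$m=\frac{196(k+2)}{\epsilon^2\pi_*},\qquad\beta=\frac{n^k}{\pi_*}\exp\Big(-\frac{\epsilon^2\pi_*n}{196}\Big).$$
*Moreover, the expected number of entries withheld at any given time is at most $\beta$.*

The privacy guarantee has no failure probability. It holds for every $n$ and for all databases, including atypical ones.

**Corollary 2 (Linear Statistics).** *If $n\ge2m\ln m$, then $\beta\le1/n$. In this case, for every $f:\mathcal S\to[0,1]$ and every $t$, the output estimates $\sum_if(x_{i,t})$ with mean-square error at most $m$. For arbitrary $n$, error $m\ln m$ is achievable.*

*Proof.* The hypothesis gives $n\ge m\ln n$ and $n\ge1/\pi_*$, hence $\beta\le n^{-2}/\pi_*\le1/n$. Use the estimate $\sum_jf(W_{j,t})$, with $f(\bot)=0$. The decoys and the omitted users contribute a centered error of variance at most $m/2$. The number of withheld entries has second moment at most $n\beta\le1$. Finally, $(\sqrt{m/2}+1)^2\le m$. If $n<2m\ln m$, the prior mean has error at most $n/4\le m\ln m$. ∎

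### B. The Mechanism

Put $\eta=\epsilon/14$ and $b=\eta^2n\pi_*$. For $0<\theta<1$, let
$$c(\theta)=\frac{1-\theta}{n\theta^2},\qquad w(\theta)=\theta^{2n+k}e^{-n\theta}(1-\theta)^{b-1}.$$
The matching has law
$$\Pr[\sigma]\propto\int_0^1\theta\,w(\theta)\,c(\theta)^{|\sigma|}\,d\theta.\tag{3}$$
Given its size, $\sigma$ is uniform. One may think of $\theta$ as the fraction of decoys. A fixed fraction would give roughly Gaussian noise, and mixing over $\theta$ supplies the heavier tails that pure privacy needs.

Write $\nu(\phi)=\sum_u\nu(u)\phi(u)$. For laws $\nu_1,\dots,\nu_n$ on $\mathcal S$, define
$$\Phi=\max\Big\{\prod_{j=1}^n\nu_j(\phi):\ \phi\ge0,\ \pi(\phi)=1\Big\}.$$
Let $\Phi_{-j}$ be the same maximum with the $j$th factor omitted. Both are computed by concave maximization after taking logarithms. In the algorithm, $\nu_j$ is the public posterior of slot $j$, and $\Phi$ measures how atypical the published population looks.

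**Algorithm 1.**

1. Draw $\sigma$ from (3), and fill the unmatched slots with decoys. Set $\nu_j=\pi$ for all $j$.
2. At each time $t$, replace every $\nu_j$ by $\nu_jP$. Then, for $j=1,\dots,n$ in order:
   - if $\Phi_{-j}\le\pi_*e^b$, publish $W_{j,t}=y_{j,t}$ and set $\nu_j$ to the point mass at $y_{j,t}$;
   - otherwise, publish $W_{j,t}=\bot$.

The analysis rests on two lemmas.

**Lemma 2 (Privacy Certificate).** *Let $g_j=\nu_j/\pi$, and let $\sigma$ have law (3). If $\Phi\le e^b$, then*
$$h(x)=\mathbb E_\sigma\prod_{(i,j)\in\sigma}g_j(x_i)$$
*satisfies $h(x)\le e^\epsilon h(x')$ for all $x,x'$ that differ in one user.*

**Lemma 3 (Number of Decoys).** *Under (3), $\mathbb E[n-|\sigma|]\le n(k+2)/b$.*

We prove Lemma 2 in Section V-D and Lemma 3 in Appendix B.

### C. Proof of Theorem 3

*The certificate always holds.* Initially $\Phi=1$. Replacing each $\nu_j$ by $\nu_jP$ cannot increase $\Phi$, because $(\nu_jP)(\phi)=\nu_j(P\phi)$ and $\pi(P\phi)=\pi(\phi)$. Every feasible $\phi$ is at most $1/\pi_*$. After slot $j$ is published, we therefore have $\Phi\le\Phi_{-j}/\pi_*\le e^b$.

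*Privacy.* Given $\sigma$, the trajectories $y_j$ are i.i.d. stationary chains, so they are also i.i.d. unconditionally. Each decision to withhold is determined by earlier outputs. Hence the event that a given feasible transcript $\omega$ appears is an intersection $\bigcap_jE_j$, where $E_j$ prescribes the values of $y_j$ at its published times.

By the Markov property, $\nu_j$ is the law of $y_{j,t}$ given $E_j$. Bayes' rule gives
$$\Pr[E_j\mid y_{j,t}=u]=\Pr[E_j]\,g_j(u).$$
Given $\sigma$ and $X_t=x$, the slots remain independent. Therefore
$$\Pr[\omega\mid X_t=x]=\Pr[\omega]\,h(x),$$
and Lemma 2 shows that the mechanism is $\epsilon$-ADP.

*Withholding.* Consider the moment when slot $j$ is examined at time $t$. Given the outputs so far, the states $y_{l,t}$, $l\ne j$, are independent with laws $\nu_l$. Moving the maximum inside the conditional expectation gives
$$\mathbb E\,\Phi_{-j}\le\mathbb E\max_\phi\prod_{l\ne j}\phi(y_{l,t})=\sum_{y\in\mathcal S^{n-1}}\max_\xi\prod_l\xi(y_l)\le n^{k-1}.$$
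Here $\xi=\pi\phi$ ranges over all laws on $\mathcal S$. The last step holds because there are at most $n^{k-1}$ histograms, and the sequences with a given histogram contribute at most one in total.

By Markov's inequality, slot $j$ is withheld with probability at most $n^{k-1}e^{-b}/\pi_*$. Summing over $j$ gives $\beta$, and Lemma 3 gives $m$. ∎

### D. Proof of Lemma 2

Single out one user, and fix the states of the other $n-1$ users. Give each matching $\tau$ between those users and the $n$ slots the weight
$$\prod_{(i,j)\in\tau}c(\theta)g_j(x_i).$$
Let $Z_\theta$ be the total weight. Under the normalized weights, define:

- $p_j>0$, the probability that slot $j$ is unmatched;
- $s=\sum_jp_j$ and $a_j=p_j/\theta$;
- $H_u$, the expected number of unmatched users in state $u$.

These quantities depend on $\theta$. We have $\mathbb E|\tau|=n-s$ and $\sum_uH_u=s-1$. Write $\langle\cdot\rangle$ for the average over $\theta$ with density proportional to $w(\theta)Z_\theta$.

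Adding the remaining user in state $u$ multiplies $Z_\theta$ by $1+c\sum_jp_jg_j(u)$. By (3), up to a factor independent of $u$,
$$h(x)\propto\big\langle\theta+(1-\theta)\zeta_u\big\rangle,\qquad\text{where}\quad\zeta_u=\frac1{n\pi(u)}\sum_ja_j\nu_j(u).$$
It suffices to prove
$$\langle|\zeta_u-1|\rangle\le6\eta\quad\text{for every }u.\tag{4}$$
Indeed, $6\eta\le\tanh(\epsilon/2)$ for $\epsilon\le1$, so $(1+6\eta)/(1-6\eta)\le e^\epsilon$.

**Step 1: deleting a slot.** Let $H_u^{(j)}$ be the value of $H_u$ when slot $j$ is deleted. We claim that
$$H_u^{(j)}\le H_u+1.\tag{5}$$

Draw independent matchings $\tau$ and $\tau'$ from the models with and without slot $j$. The component of $j$ in $\tau\cup\tau'$ is an alternating path starting at $j$, possibly of length zero. Exchanging the two matchings outside this path is a weight-preserving involution.

Hence the matching $\tau''$ that equals $\tau'$ on the path and $\tau$ elsewhere has the law of $\tau'$. Both $\tau$ and $\tau''$ cover the interior of the path. So at most one user is covered by $\tau$ and not by $\tau''$, which proves (5).

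**Step 2: a gradient estimate.** Classify the matchings by the partner of slot $j$. Together with (5), this gives
$$\frac1{p_j}=1+c\sum_ug_j(u)H_u^{(j)}\le\frac{\nu_j(\phi)}\theta,\qquad\text{where}\quad\phi(u)=\theta\Big(1+c\,\frac{H_u+1}{\pi(u)}\Big).$$
The function $\phi$ does not depend on $j$, and
$$\pi(\phi)\le\theta+\frac{(1-\theta)(s+k)}{n\theta}.$$
By homogeneity, $\prod_ja_j^{-1}\le\Phi\,\pi(\phi)^n$. Using $\ln z\le z-1$, we obtain
$$-\sum_j\ln a_j\le b+(1-\theta)\Big(\frac{s+k}\theta-n\Big).$$

Put $\psi(a)=a-1-\ln a\ge0$ and $\Psi=\sum_j\psi(a_j)$. Since $\sum_j(a_j-1)=s/\theta-n$,
$$\Psi\le b+(2-\theta)\Big(\frac s\theta-n\Big)+\frac{k(1-\theta)}\theta.\tag{6}$$

**Step 3: integrating over $\theta$.** We have
$$\frac d{d\theta}\ln Z_\theta=-(n-s)\frac{2-\theta}{\theta(1-\theta)},$$
and therefore
$$\frac d{d\theta}\big[(1-\theta)wZ_\theta\big]=wZ_\theta\Big[(2-\theta)\Big(\frac s\theta-n\Big)+\frac{k(1-\theta)}\theta-b\Big].\tag{7}$$
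The function $(1-\theta)wZ_\theta$ vanishes at $1$ because $b>0$. It vanishes at $0$ because $Z_\theta=O(\theta^{-2(n-1)})$. Hence (7) integrates to zero, and (6) yields
$$\langle\Psi\rangle\le2b.\tag{8}$$

**Step 4: a bound for each state.** Fix $u$. Put $\mu=n\pi(u)$ and $v=\sum_j\nu_j(u)$, and note that $b\le\eta^2\mu$.

For $|z|\le1/2$, the inequality $\psi((1-z)a)\ge0$ gives
$$za\le\psi(a)-\ln(1-z)\le\psi(a)+z+z^2.$$
Take $z=\pm\eta\nu_j(u)$ and $a=a_j$, and sum over $j$. This gives
$$|\mu\zeta_u-v|\le\Psi/\eta+\eta v.\tag{9}$$

Next apply $\prod_j\nu_j(\phi)\le e^b\pi(\phi)^n$ to $\phi=1\pm\eta\mathbf 1_{\{u\}}$. Since $z-z^2\le\ln(1+z)\le z$ for $|z|\le1/2$, we get $\pm\eta v-\eta^2v\le b\pm\eta\mu$. Thus
$$|v-\mu|\le\eta\mu+\eta v.\tag{10}$$
In particular, $v\le\frac{15}{13}\mu$. Combining (8)–(10),
$$\mu\langle|\zeta_u-1|\rangle\le3\eta\mu+2\eta v\le6\eta\mu,$$
which is (4). ∎

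## VI. Tradeoff Between Privacy and Faithfulness

A single snapshot can be made private by altering $O(k/\epsilon)$ records in expectation, using geometric noise on each bin. The next theorem shows that fixed pseudonyms force a quadratic dependence on $1/\epsilon$, even when the chain mixes quickly.

**Theorem 4 (Converse).**

*(a) Let $P$ be irreducible and aperiodic, and let $\epsilon\le1/6$, $n\ge2/(\epsilon^2\pi_*)$, and $\beta\le1/20$. Every $\epsilon$-ADP, $(m,\beta)$-faithful mechanism has*
$$m\ge\frac1{40000\,\epsilon^2\pi_*}.$$

*(b) Fix any chain and $\epsilon\le1$. Suppose that, along a sequence $n\to\infty$, there are oblivious, $\epsilon$-ADP, $(m,\beta_n)$-faithful mechanisms with $\beta_n\to0$. Then $m\ge c_0k/(\epsilon^2\pi_*)$, where $c_0>0$ is an absolute constant.*

In (a), the matching may depend on all the data, and the unmatched slots may carry anything. Part (b) is proved in Appendix C. We use the standard fact that every atom of a binomial law with variance $v$ is at most $1/\sqrt v$.

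*Proof of (a).* Choose $u$ with $\pi(u)=\pi_*\le1/2$. Let $N_t$ be the number of users in state $u$, and put $\chi(a)=\mathbf 1[a=u]-\pi_*$. We construct an estimate of $N_t$ that is too accurate when $m$ is small.

Let $S$ be the set of matched slots. Draw $S_t'$ from the posterior law of $S$ given $W_0,\dots,W_t$, and define
$$\hat N_t=n\pi_*+\sum_{j\in S_t'}\chi(W_{j,t}).$$
This is an $\epsilon$-DP function of $X_t$. Draw $S'$ in the same way from the posterior given the entire infinite transcript. By martingale convergence, replacing $S_t'$ by $S'$ changes all probabilities by $o(1)$ as $t\to\infty$.

After this replacement, on the event in Definition 2,
$$\hat N_t-N_t=\sum_{j\in S'\setminus S}\chi(W_{j,t})-\sum_{j\in S\setminus S'}\chi(W_{j,t})-\sum_{i\text{ unmatched}}\chi(x_{i,t}).\tag{11}$$
The first two sums have the same law, since $S$ and $S'$ are i.i.d. given the transcript. On the same event, each of the last two sums has the form $\sum_{i\in U}\chi(x_{i,t})$. Here $U$ is a random set of users that does not depend on $t$, and $\mathbb E|U|\le m$.

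For every fixed event $E$,
$$\Pr[E,\ X_t=x]\to\Pr[E]\prod_i\pi(x_i).$$
To see this, approximate $\Pr[E\mid X_0,X_1,\dots]$ in $L^1$ by a function of finitely many databases, and use the convergence of $P^t$. It follows that
$$\limsup_t\ \mathbb E\Big(\sum_{i\in U}\chi(x_{i,t})\Big)^2\le m\pi_*.$$
Put $s=\sqrt{30m\pi_*}$. By (11) and Chebyshev's inequality,
$$\Pr[|\hat N_t-N_t|>3s]\le\tfrac3{30}+2\beta+o(1).$$
Fix $t$ so large that $\gamma=\Pr[|\hat N_t-N_t|\le3s]\ge3/4$.

Let $r=\lfloor6s\rfloor+1$. Let $B_j=\Pr[N_t=j]$, and let $\gamma_j$ be the success probability given $N_t=j$. The laws of $X_t$ given $N_t=j$ and given $N_t=j+r$ can be coupled to differ in $r$ users. Their success events are disjoint, so $\gamma_j\le e^{\epsilon r}(1-\gamma_{j+r})$ whenever $j+r\le n$.

By unimodality, $\sum_j(B_j-B_{j+r})_+\le r\max_jB_j\le\epsilon r$. Therefore
$$\gamma\le e^{\epsilon r}(1-\gamma)+\epsilon r.$$
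Since $\gamma\ge3/4$, this forces $\epsilon r>1/3$. Thus $s>1/(36\epsilon)$, which proves (a). ∎

## VII. Conclusion

For identical Markov users, age-dependent DP places no limit on how often fresh data can be published. Two-state counts attain the single-query optimum exactly. General trajectories need a number of decoys that is governed by the stationary law and not by the dynamics.

These guarantees have the scope of the model in [1]. They require a known chain and independent users, and they protect the present state. They do not protect against an adversary who already knows a user's past trajectory and can link it to a slot.

Two questions remain open. We do not know whether non-oblivious mechanisms can remove the factor $k$ in Theorem 3 for every chain. We also do not know whether the dependence on $\pi_*$ in Corollary 2 is needed when only aggregate statistics are published. For two states, Theorem 1 shows that it is not.

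## Appendix

### A. Proof of Theorem 2

For (a), run Theorem 1 independently in each class and add the posterior means. The likelihood factors over the classes, and changing one user affects one factor. The errors are independent and centered, so their variances add to $\Gamma$.

For (b), fix a small $\xi>0$. Let each user in class $l$ resample its state from $\pi_l$ with probability $\lambda_l=\xi^{2l-1}$ per step, and otherwise stay put. The centered count $C^l$ of this class has autocovariance $v_l(1-\lambda_l)^{|s|}$ at lag $s$, where $v_l\le n$.

Put $\gamma_l=\xi^{2l}$. For a random sequence $U$, define
$$\|U\|^2=\frac1T\sum_{t<T}\mathbb EU_t^2,\qquad(F_lU)_t=\gamma_l\sum_{s=0}^t(1-\gamma_l)^sU_{t-s}.$$
If $\bar U=F_lU$ and $\bar U_{-1}=0$, then $U_t-\bar U_t=\frac{1-\gamma_l}{\gamma_l}(\bar U_t-\bar U_{t-1})$. Hence $\sum_{t<T}(U_t-\bar U_t)\bar U_t\ge0$, which gives
$$\|F_lU\|^2+\|(I-F_l)U\|^2\le\|U\|^2.\tag{12}$$
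Let $B_l=(I-F_l)F_{l-1}\cdots F_1$. Iterating (12) gives $\sum_l\|B_lU\|^2\le\|U\|^2$.

Summing the autocovariance gives the first bound below. Jensen's inequality and $\mathbb E(C^{l'}_t-C^{l'}_{t-s})^2\le2n\lambda_{l'}s$ give the second, with $o(1)$ referring to $T\to\infty$:
$$\|F_lC^{l'}\|^2\le\frac{2n\gamma_l}{\lambda_{l'}},\qquad\|(I-F_l)C^{l'}\|^2\le\frac{2n\lambda_{l'}}{\gamma_l}+o(1).$$
The first is at most $2n\xi$ when $l'\le l$. The second is at most $2n\xi+o(1)$ when $l'>l$. The filters commute and are contractions by (12). For $C=\sum_lC^l$, we conclude that
$$\|B_lC-C^l\|\le O_{n,L}(\sqrt\xi)+o(1).$$

Let $\hat C$ be the sequence of centered estimates of any $\epsilon$-ADP mechanism, clipped to the range of $C$. The value $(B_l\hat C)_t$ depends only on the outputs up to time $t$. After averaging over the other classes, it is an $\epsilon$-DP function of the present data of class $l$. Proposition 1 gives $\|B_l\hat C-C^l\|^2\ge\mathrm{mse}_\epsilon(n_l,\pi_l)$. Consequently,
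$$\|\hat C-C\|^2\ge\sum_l\|B_l(\hat C-C)\|^2\ge\Gamma-O_{n,L}(\sqrt\xi)-o(1).$$
Taking $\xi$ small proves (b). ∎

### B. Proof of Lemma 3

Give $(\theta,\sigma)$ the joint law proportional to $\theta w(\theta)c(\theta)^{|\sigma|}$. Put $M=n-|\sigma|$, $s_0=\mathbb E[M\mid\theta]$, and $Z^0_\theta=\sum_\sigma c^{|\sigma|}$.

An edge can be added to $\sigma$ in $M^2$ ways and removed in $n-M$ ways. Hence $c\,\mathbb E[M^2\mid\theta]=n-s_0$, and so $cs_0^2+s_0\le n$. Since $c(n\theta)^2+n\theta=n$, it follows that $s_0\le n\theta$.

The function $\theta^2(1-\theta)wZ^0_\theta$ vanishes at both endpoints. Integrating its derivative, as in (7), gives
$$\mathbb E\big[(2-\theta)(s_0-n\theta)+(k+2)(1-\theta)-b\theta\big]=0.$$
Thus $b\,\mathbb E\theta\le k+2$, and $\mathbb EM\le n\,\mathbb E\theta\le n(k+2)/b$. ∎

### C. Proof of Theorem 4(b)

Pass to a subsequence along which $n-|\sigma|$ converges in law to some $M$, so that $\mathbb EM\le m$. Let
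$$Z=\sum_{l=1}^M(e_{U_l}-e_{U'_l}),$$
where the $e_u$ are the unit vectors of $\mathbb Z^{\mathcal S}$, and the $U_l,U_l'$ are i.i.d. with law $\pi$, independent of $M$.

For each $n$, choose a user $i$ who is unmatched with probability at most $m/n$. Subtract the histogram of the other users at time $0$ from the histogram of $W_0$. This difference is $\epsilon$-DP in $x_{i,0}$. Given $x_{i,0}=u$, it converges in total variation to $e_u+Z$. Hence, for all $z,u,v$,
$$\Pr[Z=z+e_u-e_v]\ge e^{-\epsilon}\Pr[Z=z].$$

Let $u$ be a least likely state and $v\ne u$ a most likely state. For every integer $r\ge0$ and every event $\mathcal E$ determined by the other coordinates of $Z$,
$$\Pr[\mathcal E,\ Z_u\ge r]\ge e^{-\epsilon r}\Pr[\mathcal E,\ Z_u\ge0].\tag{13}$$
Each coordinate $Z_a$ is symmetric, with $\mathbb EZ_a^2\le2m\pi(a)$. Taking $r=\lceil1/\epsilon\rceil$ and the trivial event in (13) gives
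$$m\pi_*\epsilon^2\ge1/15.\tag{14}$$
This settles $k<8$, so assume $k\ge8$.

Let $T$ consist of the $\lfloor k/4\rfloor$ least likely states other than $u$ and $v$. Then $\pi(a)\le4/(3k)\le1/6$ for $a\in T$, and $\pi(T)\le1/3$. Let $\mathcal E$ be the event that $|Z_a|\le4\sqrt{m\pi(a)}$ for at least half of the states $a\in T$. The inequalities of Chebyshev and Markov give $\Pr[\mathcal E]\ge3/4$. With $r=\lceil k/\epsilon\rceil$, (13) yields
$$\Pr[\mathcal E,\ Z_u\ge r]\ge e^{-k-1}/4.\tag{15}$$
We bound the left side from above in two cases, using a large absolute constant $A$.

*Case $M\ge Am$.* Condition on $M$ and on all the $U_l'$. Expose the counts of the $U_l$ in the states of $T$ one at a time. By Hoeffding's inequality, more than $M/2$ of the $U_l$ fall in $T$ with probability at most $e^{-M/18}$. This is at most $e^{-Ak/270}$, since (14) gives $m\ge k/15$.

While at least $M/2$ of the $U_l$ remain unassigned, the count in the next state $a$ is binomial with variance at least $M\pi(a)/4$. By (14), the condition $|Z_a|\le4\sqrt{m\pi(a)}$ allows at most $12\sqrt{m\pi(a)}$ values of this count. Its conditional probability is therefore at most $24/\sqrt A$. A union bound over subsets of $T$ gives
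$$\Pr[\mathcal E\mid M]\le2^{|T|}\big(24/\sqrt A\big)^{|T|/2}+e^{-Ak/270}\le e^{-k-1}/8$$
for large $A$, because $|T|\ge k/8$.

*Case $M<Am$.* Here
$$\mathbb E[e^{2\epsilon Z_u}\mid M]\le\big(1+2\pi_*(\cosh2\epsilon-1)\big)^M\le e^{6Am\pi_*\epsilon^2}.$$
Hence $\Pr[Z_u\ge r\mid M]\le\exp(-2k+6Am\pi_*\epsilon^2)$.

Combining both cases with (15) gives $6Am\pi_*\epsilon^2\ge k-1-\ln8\ge k/2$. ∎

## References

[1] M. Zhang, E. Wei, R. Berry, and J. Huang, "Age-dependent differential privacy," arXiv:2209.01466, 2022.

[2] Y. Cao, M. Yoshikawa, Y. Xiao, and L. Xiong, "Quantifying differential privacy in continuous data release under temporal correlations," arXiv:1711.11436, 2017.

[3] Y. Luo, M. Zhang, J. Xu, J. Chen, and J. Huang, "Correlated-sequence differential privacy," arXiv:2511.18025, 2025.

[4] S. Song and K. Chaudhuri, "Composition properties of inferential privacy for time-series data," arXiv:1707.02702, 2017.

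[5] J. Bai, G. He, X. Gu, D. Kifer, and K. Maeng, "Composition for Pufferfish privacy," arXiv:2602.02718, 2026.

[6] C. Dwork, M. Naor, T. Pitassi, and G. Rothblum, "Differential privacy under continual observation," *STOC*, 2010.

[7] J. D. Andersson, M. Henzinger, R. Pagh, T. A. Steiner, and J. Upadhyay, "Continual counting with gradual privacy expiration," *NeurIPS*, 2024.

[8] F. Koufogiannis and G. J. Pappas, "Differential privacy for dynamical sensitive data," *IEEE CDC*, 2017.

[9] F. Koufogiannis, S. Han, and G. J. Pappas, "Gradual release of sensitive data under differential privacy," *J. Privacy and Confidentiality*, 2016.

[10] A. Ghosh, T. Roughgarden, and M. Sundararajan, "Universally utility-maximizing privacy mechanisms," *SIAM J. Comput.*, 2012.

[11] I. M. Schmutte and N. Yoder, "Information design for differential privacy," *ACM EC*, 2022; arXiv:2202.05452, September 2026 version.

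[12] M. Gupte and M. Sundararajan, "Universally optimal privacy mechanisms for minimax agents," *PODS*, 2010.

[13] H. Kido, Y. Yanagisawa, and T. Satoh, "An anonymous communication technique using dummies for location-based services," *ICPS*, 2005.

[14] Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, and A. Thakurta, "Amplification by shuffling: From local to central differential privacy via anonymity," *SODA*, 2019.

[15] B. Balle, J. Bell, A. Gascón, and K. Nissim, "The privacy blanket of the shuffle model," *CRYPTO*, 2019.

[16] B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi, R. Pagh, and A. Velingker, "Pure differentially private summation from anonymous messages," *ITC*, 2020.

[17] A. Benvenuti and M. Hale, "Differential privacy for Markov chain state trajectories," arXiv:2608.08341, 2026.

[18] P. Diaconis and J. A. Fill, "Strong stationary times via a new form of duality," *Ann. Probab.*, 1990.

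[19] E. Lehrer and D. Shaiderman, "Markovian persuasion," arXiv:2111.14365, 2021.

[20] O. J. Heilmann and E. H. Lieb, "Theory of monomer-dimer systems," *Comm. Math. Phys.*, 1972.

[21] J. van den Berg, "On the absence of phase transition in the monomer-dimer model," in *Perplexing Problems in Probability*, 1999.

[22] P. Li and S.-T. Yau, "On the parabolic kernel of the Schrödinger operator," *Acta Math.*, 1986.

[23] A. B. Owen, "Empirical likelihood ratio confidence intervals for a single functional," *Biometrika*, 1988.
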